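# Few Pre-Installed Paths Keep Multi-Path Routing Near-Optimal Under Link Failures in Undirected Networks with Comparable Capacities

Claude

*Autonomous unpublished manuscript*

Abstract— **An optimal routing of $k$ demands over $m$ links needs at most $k+m$ paths. Once a link fails, the optimum may move to different paths, even for demands that never used that link. Planning separately for every set of $f$ failures multiplies the bound by $m^f$. We show that a polylogarithmic factor suffices. Fix $f$, $\varepsilon>0$ and $U$, and consider an undirected network whose capacities differ by a factor of at most $U$. One can install $(k+m)\log^{O(1)}(k+m)$ paths so that, after any $f$ or fewer link failures that disconnect no demand, changing only the sending rates gives congestion within $1+\varepsilon$ of the best possible rerouting. The demands are arbitrary, and the paths are found in randomized polynomial time. The exponents and constants depend on $f$, $\varepsilon$ and $U$, and are very large. For $f\ge2$ a logarithmic overhead is necessary, and directed networks need a polynomial overhead.**

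## I. Introduction

Installing a path in a transport network is slow, because every router on it must be configured. Changing the rates on existing paths is fast. A planner therefore wants a small set of paths that stays good when the network changes.

Mirrokni, Thottan, Uzunalioglu and Paul [1] showed that in a fixed network $k+m$ paths attain the optimum congestion. Their framework *SimPol* finds these paths in polynomial time. They also limit the bandwidth of each path so that rerouting after a failure is more likely to succeed, and they ask how to keep the number of paths small under worst-case uncertainty. We study that question when the uncertainty is which links will fail.

### A. Problem Motivation

Giving each broken path a backup does not solve the problem. Rerouted traffic overloads other links, the demands on those links must make room, and the effect spreads. To stay near the optimum, each demand must already own the paths it will need in every such chain reaction. The only earlier general bound we know comes from running *SimPol* once per failure set, and is $O((k+m)m^f)$.

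**Contributions.** For fixed $f$ and $\varepsilon$, we replace the factor $m^f$ by a polylogarithmic one, at a loss of $1+\varepsilon$ in congestion. The comparison is made separately for each failure set, against an optimum that may reroute every demand. Theorem 3.6 treats undirected networks with unit capacities, and Theorem 5.1 treats any fixed capacity ratio.

The proof has three ideas. Rerouted traffic can be spread thinly, except on small cuts that meet the failures. These cuts may be numerous, but apart from a bounded number of edges they lie on a bounded number of ring-like structures, which we call necklaces. Finally, a necklace can be optimized in advance, without knowing which failure will need it.

Section II states the problem and the lower bounds. Section III describes the framework and Section IV analyzes it. Section V treats unequal capacities, and Sections VI and VII discuss the results. Two longer proofs are in the Appendix.

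## II. Problem Formulation

Let $G=(V,E)$ be a connected undirected network with $n$ nodes and $m$ links. Parallel links are allowed. Capacities equal 1 until Section V. There are $k$ demands $(s_j,t_j,d_j)$ with $s_j\neq t_j$, and each may be split over several paths. The congestion of a routing is its largest ratio of load to capacity.

A *failure set* is a set $F$ of at most $f$ links whose removal disconnects no demand. Let $C_F$ be the minimum congestion in $G-F$, and let $C=C_\emptyset$. With unit capacities,
$$C\le C_F\le (f+1)C, \tag{1}$$
because the traffic crossing $F$ can be moved to arbitrary surviving paths.

- **Resilient path selection:** A set of paths is *$(f,\alpha)$-resilient* if, for every failure set $F$, its paths that avoid $F$ can carry all demands with congestion at most $\alpha C_F$. We want a small such set.

We write $\delta(X)$ for the cut formed by the edges leaving $X\subseteq V$. A *bond* is a minimal nonempty cut, and every cut is a disjoint union of bonds. Let $N_q(W)$ be the union of all bonds that have at most $q$ edges and meet $W\subseteq E$. An edge is *inside* $X$ if both its ends are in $X$. We often use the following fact: a connected vertex set that meets $X$ but is not contained in $X$ has an edge of $\delta(X)$ inside it.

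### A. Lower Bounds and Related Work

Even without failures, $\Omega(k+m)$ paths may be needed. With failures, the overhead cannot be constant, and it matters that the network is undirected.

**Theorem 2.1:** Let $h\ge f\ge2$. There are unit-capacity networks with $k$ demands and $O(fh+\sqrt k)$ links in which every $(f,\alpha)$-resilient set, for any finite $\alpha$, has at least

(a) $k\,2^{f-2}\log_2(h-f+2)$ paths, where the network is undirected;

(b) $k\,h^{\lfloor f/2\rfloor}$ paths, where the network is directed.

*Proof:* We build a two-terminal network and attach $\lceil\sqrt k\rceil$ leaves to each terminal. The demands join distinct pairs of leaves on opposite sides.

(a) Put $h$ pairs of parallel links in series, so that a path is a word in $\{0,1\}^h$. Failures can force any pattern on any $f$ positions. Take the words of one demand that have a given pattern on the first $f-2$ positions. Any two other positions must differ in one of these words, so there are at least $\log_2(h-f+2)$ of them. This is the classical bound for universal sets [9].

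(b) Take directed paths $u_1\cdots u_h$ and $v_1\cdots v_h$, arcs $u_iv_i$, and terminals $u_1,v_h$. Failing $u_iu_{i+1}$ and $v_{i-1}v_i$, where they exist, forces the arc $u_iv_i$. Put $\lfloor f/2\rfloor$ copies in series. ∎

Rate adjustment over precomputed paths is an established way to handle failures. Suchara et al. [2] and Kumar et al. [3] report near-optimal congestion for it in experiments. R3 [4] has provable guarantees, but uses detours around individual links rather than few end-to-end paths.

The closest theory concerns uncertain demands in a network that does not fail. Zuzic, Haeupler and Roeyskoe [5] obtain a polylogarithmic ratio for $\{0,1\}$-demands with $O(\log n)$ paths per pair. Hajiaghayi, Kleinberg and Leighton [6] show that polynomially many paths cannot achieve ratio $o(\log n/\log\log n)$ for arbitrary demands. Our result shows that no such barrier exists for a fixed number of failures among comparable links.

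Several tools are borrowed.

- Lemma 3.1 is cycle space sampling [7], used for fault-tolerant labels in [8].
- Lemma 3.2 uses the duality between sparsifiers and Lipschitz extension [10], with a Whitney-type extension as in [11]. Its first step is akin to anti-isolation lemmas [12] and to the star number bounds of [13].
- Lemma 3.3 is a form of Zaslavsky's description of balancing vertices [14].
- The chains of minimum cuts in Lemma 4.1, and their division into connected pieces, come from treewidth reduction [15] and flow augmentation [16].

## III. A Polynomial Time Framework

For each demand we define one distribution on paths, independent of the failures, and install samples from it. We first describe its ingredients.

### A. Joins and Thin Detours

An *$s$–$t$ join* is an edge set whose vertices of odd degree are exactly $s$ and $t$. It contains an $s$–$t$ path. It has an odd number of edges in $\delta(X)$ exactly when $X$ separates $s$ from $t$.

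**Lemma 3.1:** If $s$ and $t$ are connected in $L-D$, a uniformly random $s$–$t$ join of the graph $L$ avoids $D$ with probability at least $2^{-|D|}$.

*Proof:* The joins form an affine space over $\mathbb F_2$. Avoiding $D$ is a consistent system of at most $|D|$ linear equations. ∎

**Lemma 3.2:** Let $P$ be an $s$–$t$ path, $c$ a positive weighting of the edges, and $b,\tau$ positive integers. There is a random subgraph $L=L(P,c,b,\tau)$ containing $P$ such that:

1. $\Pr[e\in L]\le144\,b\,2^b c_e/\tau$ for every $e\notin P$.
2. Suppose $|D|\le b$, and every $s$–$t$ cut $B$ with $B\cap P\subseteq D$ has $c(B\setminus D)\ge\tau$. Then $s$ and $t$ are connected in $L-D$ with probability at least $1/2$.

See the Appendix for the proof.

### B. Necklaces

A *parity* is a linear map $\gamma$ from the cycle space of $G$ to $\mathbb F_2$. Cycles of value 1 are *$\gamma$-odd*. An edge set $B$ defines the parity $[B]$, which counts the edges of a cycle in $B$ modulo 2. We have $[B]=0$ exactly when $B$ is a cut.

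Fix a root vertex $o$ and an integer $w\ge1$, the *width*. A *switch* for $\gamma\ne0$ is a connected vertex set $M$ with $|\delta(M)|\le w$ that meets every $\gamma$-odd cycle. For each $\gamma\neq 0$, fix a maximal family $\mathcal M_\gamma$ of pairwise disjoint, inclusion-minimal switches.

**Lemma 3.3:** If $|\mathcal M_\gamma|=N\ge4$, then $V$ has a partition into connected *beads* $A_0\ni o,A_1,\dots,A_{N-1}$, each containing one member of $\mathcal M_\gamma$, such that only cyclically consecutive beads are adjacent. The *section* $B_i$ of edges between $A_i$ and $A_{i+1}$ satisfies $|B_i|\le w$ and $[B_i]=\gamma$.

*Proof:* No member contains an odd cycle, since that cycle would miss the other members. So parities of closed walks stay well defined when the members are contracted, and every odd closed walk visits all members. Number them $M_0,\dots,M_{N-1}$ along an odd cycle of the contracted graph.

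Suppose a path joins two nonconsecutive members and meets no other. With the two parts of the cycle it forms two closed walks. One of them is odd, and each misses a member, which is impossible. Hence only consecutive members are adjacent, and each component of $G-\bigcup M_i$ is adjacent to one member or to two consecutive members.

Let $A_i$ consist of $M_i$ and the components adjacent to $M_i$ but not to $M_{i-1}$. Then $\emptyset\ne B_i\subseteq\delta(M_{i+1})$. Rotate the numbering so that $o\in A_0$.

The cycle space is spanned by the *local* cycles, which lie within two consecutive beads, and one cycle that uses one edge of each section. Local cycles miss a member and are even, so the last cycle is odd. Thus $[B_i]=\gamma$, and the local cycles span the kernel of $\gamma$. ∎

We call this partition the *necklace* of $\gamma$ at width $w$, and write $B^*=B_{N-1}$.

Let $X_\gamma$ be the union of the beads at cyclic distance at least $2w$ from $A_0$. If it is nonempty, choose a median bead of $X_\gamma$, with at most $|X_\gamma|/2$ of its vertices on each side. A bead is *free* if it is at cyclic distance at least $4w$ from both $A_0$ and the median. The free beads form at most two intervals, and at most $16w$ beads are not free.

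The union of the free beads is the *free region*. The *spine* is the set of edges of $N_{2w}(B^*)$ inside the free region. The *color* of the necklace is $\lfloor\log_2\max(1,|X_\gamma|)\rfloor$.

**Lemma 3.4:** Necklaces of distinct parities with the same width and color have disjoint free regions.

*Proof:* Let $v$ lie in the free regions of $\gamma\ne\gamma'$. Since $\gamma'$ does not vanish on the kernel of $\gamma$, some union $I$ of two consecutive $\gamma$-beads contains a $\gamma'$-odd cycle. So $I$ meets every $\gamma'$-bead. As $|\delta(I)|\le2w$, at most $2w$ of these beads meet $V\setminus I$. They are consecutive because $V\setminus I$ is connected. Let $I'\supseteq V\setminus I$ be their union.

If $v\notin I$, then $v\in I'$. Since $v$ is in a free bead, $|I'|\le|X_{\gamma'}|/2$ and $o\notin I'$. Hence $o\in I$, and $X_\gamma\subseteq V\setminus I\subseteq I'$.

If $v\in I$, then $|I|\le|X_\gamma|/2$ and $o\notin I$. Hence $o\in I'$, and $X_{\gamma'}\subseteq V\setminus I'\subseteq I$.

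In both cases the colors differ. ∎

### C. Rewriting a Block

Let $0<\varepsilon\le1$. Suppose the demands are scaled so that an optimal routing $x$ in $G$ has congestion at most 1. For each demand let $P$ be a random path drawn from $x$.

When a random experiment is run for every demand, the *mass* of an event is $\sum_j d_j\Pr[\text{it occurs for } j]$. The *load* of a random join $J$ on $e$ is the mass of the event $e\in J$.

Fix a necklace, a *period* $T\ge2$ and an *offset* $r\in\{0,\dots,T-1\}$. The beads $A_i$ with $i\equiv r \pmod T$ are *junctions*. A *block* is a union $Z=A_i\cup\dots\cup A_{i+T}$ of free beads running from one junction to the next. Its *interior* omits the two junctions. Let $E_Z$ be the set of edges with an end in the interior. Contracting the junctions to vertices $a$ and $a'$ turns $E_Z$ into a connected graph $Z^\circ$.

A join is *straight* if it has an even number of edges in $B^*$. For a given demand, the parity of a join on one section determines its parity on every section. There are two kinds of demand.

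- If the demand has an endpoint in the interior of $Z$, its *local demand* is obtained by replacing an endpoint in $A_0\cup\dots\cup A_i$ by $a$, and one in $A_{i+T}\cup\dots\cup A_{N-1}$ by $a'$. A straight join restricts to a join for the local demand in $Z^\circ$.
- Otherwise a join restricts either to an $a$–$a'$ join, in which case it *crosses* $Z$, or to an edge set with all degrees even.

Consider routings in $Z^\circ$ of all local demands together with an $a$–$a'$ *through flow*, with congestion at most $1+\varepsilon$. Fix one that maximizes the value $\theta_Z$ of the through flow. If $\theta_Z=0$, let any $a$–$a'$ path represent that flow. If no such routing exists, $Z$ is *unusable*.

Let $\mathcal Z$ be a set of usable blocks whose necklaces share a width, color, period and offset. To *rewrite* a join $J$ on $\mathcal Z$:

1. For each $Z\in\mathcal Z$, change $J\cap E_Z$ as follows. If the demand has an endpoint in the interior, use a random path of its local flow when the input join is straight, and make no change otherwise. If it has no such endpoint, use a random path of the through flow when $J$ crosses $Z$, and the empty set otherwise.
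2. In each junction of these blocks, replace the edges of $J$ inside it by those of $P$. Then correct the degree parities by adding, modulo 2, edges of a fixed spanning tree of the junction.

Step 1 preserves the parity on each section. So the correction in Step 2 exists and is unique, and the result is a join. By Lemma 3.4, different necklaces do not interfere.

**Lemma 3.5:** If the load on the boundary edges of a junction is at most $\lambda$ after Step 1, the load inside it is at most $1+2w(1+\lambda)$ after Step 2. If all loads are at most $\lambda\ge2$ before rewriting, they are at most $9w^2\lambda$ afterwards.

*Proof:* The correction is empty unless $P$ or $J$ uses one of the at most $2w$ boundary edges. This gives the first claim.

For the second, an edge of $E_Z$ receives at most $1+\varepsilon$ from local flows, $w\lambda$ from crossing joins and $\lambda$ from unchanged joins. The total is at most $3w\lambda$. Now apply the first claim. ∎

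### D. The Sampler

The constants $b^*$ and $p\le1/2$ below depend only on $f$ and $\varepsilon$, and are fixed in Section IV. One sample for demand $j$ is produced as follows.

- **Base path:** Draw $P$ from $x$.
- **Guess:** Choose uniformly a tuple of integers $1\le b,\tau\le b^*$ and $0\le h\le h'\le b^*$. For each $i\le b^*$, choose uniformly a width and a period, both at most $b^*$, an offset and a color.
- **Coins:** All coins are independent and succeed with probability $p$. *Mark* each edge by a coin. For each $i\le h'$, turn *on* each necklace of the $i$th width and color by a coin, and *strike* each of its blocks by a coin. Let $\mathcal Z_i$ consist of the usable, unstruck blocks of the necklaces that are on for index $i$.
- **Detour:** Put $c_e=\tau$ if $e$ is marked or lies in the spine of a necklace that is on, and $c_e=1$ otherwise. With probability $1/2$ put $J=P$. Otherwise let $J$ be a uniformly random $s_j$–$t_j$ join of $L(P,c,b,\tau)$.
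- **Rewriting:** Rewrite $J$ on $\mathcal Z_h,\mathcal Z_{h-1},\dots,\mathcal Z_1$, in this order. Output an $s_j$–$t_j$ path contained in $J$.

The framework installs the $k+m$ paths of *SimPol*. Then, for each *level* $C(1+\varepsilon)^i$ with $0\le i\le\lceil\log_{1+\varepsilon}(f+1)\rceil$, it divides the demands by that level and installs independent samples. Their number is given in Section IV-D.

**Theorem 3.6:** For every $f\ge1$ and $\varepsilon>0$ there is a computable constant $g$ with the following property. Every connected undirected network with unit capacities and arbitrary demands has an $(f,1+\varepsilon)$-resilient set of at most
$$g\,(k+m)\log^{g}(k+m)$$
paths. The set attains congestion exactly $C$ when nothing fails. For fixed $f$ and $\varepsilon$, the framework finds such a set in polynomial time with probability at least $1-1/(k+m)$.

## IV. Analysis of the Framework

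Fix a level, and a failure set $F$ with $C_F\le1$ after scaling. For each demand let $Q$ be a random path drawn from an optimal routing in $G-F$, independently of $P$. Both $P$ and $Q$ have load at most 1 on every edge.

We will steer the sampler using $F$ and $Q$. We then show that the steered output has low load, and that the unsteered sampler produces it often enough.

### A. Plans

A *plan* consists of an edge set $W$ and a list of *rings*. Its *size* is the larger of $|W|$ and the number of rings. We start with $W=F$ and no rings. A plan grows by adding edges to $W$ or by adding a ring.

To add the $i$th ring, on a necklace of width $w$, take the period $T=\lceil2^iw/\varepsilon\rceil$ and a uniformly random offset. Then strike some blocks. The union of a maximal run of consecutive unstruck blocks is an *arc*. We require:

- **(R1)** No arc of this ring contains an end of an edge of the current $W$.
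- **(R2)** For each arc, the *exceptional* event has mass at most $\varepsilon$. This is the event that the demand has an endpoint in the arc and $P$ or $Q$ is not straight.

At most $4|W|$ strikes give (R1). For (R2), the event that $P$ or $Q$ is not straight has mass at most $2w$. Charge each block with the part of this mass that has an endpoint in it, so the charges total at most $8w$. Scan the blocks, and strike one whenever the charge accumulated since the last strike exceeds $\varepsilon$. This takes at most $8w/\varepsilon$ strikes.

To finish the ring, add $B^*$ to $W$. For each arc $A_u\cup\dots\cup A_v$, also add its *outer sections* $B_{u-1},B_v$ and its *inner sections* $B_u,B_{v-1}$. The *core* of the arc is $A_{u+1}\cup\dots\cup A_{v-1}$.

By (R1), a new arc is either contained in an earlier arc or disjoint from it. Call it *live* if it is disjoint from all earlier arcs. Live arcs are pairwise disjoint, and every arc is contained in a live one.

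Let $Z$ be a block of an arc. Restrict $Q$ to $Z^\circ$, and route the exceptional part of the local demands arbitrarily. This has congestion at most $1+\varepsilon$, and the same holds for $P$. Hence $Z$ is usable, and
$$\operatorname{mass}(P\text{ crosses }Z)\le\theta_Z,\qquad \operatorname{mass}(Q\text{ crosses }Z)\le\theta_Z. \tag{2}$$

The next lemma is the structural heart of the analysis.

**Lemma 4.1:** For all $b,q$ there is a number $b'$, computable from $b,q,\varepsilon$, with the following property. Any plan of size at most $b$, with edge set $W$, can be extended by edges and by rings of width $2q$ to a plan of size at most $b'$, whatever offsets are drawn. In the extended plan, each edge of $N_q(W)$ either belongs to the new edge set, or lies inside an arc and in the spine of that arc's necklace.

See the Appendix for the proof.

We build plans for *stages* $z=0,1,2,\dots$, with edge sets $W_z$ and size bounds $b_z$. Start from $W_0=F$ and $b_0=f$. With $q_{-1}=0$, put
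$$\tau_z=\lceil576\,b_z^2\,2^{b_z}/\varepsilon\rceil,\qquad q_z=\max(\tau_z+b_z,\,4q_{z-1}).$$
Stage $z+1$ and the bound $b_{z+1}\ge b_z$ come from Lemma 4.1 with $q=q_z$.

Let $Y_z$ consist of $W_z$ and all edges inside arcs present at stage $z$. These sets increase with $z$. A ring present at stage $z+1$ has width at most $2q_z$, and its section $B^*$ lies in $W_{z+1}$. Therefore
$$\text{its spine}\ \subseteq\ N_{q_{z+1}}(W_{z+1})\ \subseteq\ Y_{z+2}. \tag{3}$$

Starting at stage 0, form $\lceil1/\varepsilon\rceil$ consecutive *epochs*. An epoch that starts at stage $z_0$ has $\lceil2b_{z_0}/\varepsilon\rceil$ stages. Stop two stages after the last epoch.

Let $b^*$ bound all the numbers $b_z$ and $\tau_z$, all widths and periods, and the number of strikes in each ring. It depends only on $f$ and $\varepsilon$. Put
$$\Gamma=(1+2b^*)(3b^*)^{2b^*},\qquad p=\frac{\varepsilon}{(1+3b^*)\Gamma}.$$

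### B. Steering the Sampler

Build the plans. Choose a uniformly random epoch, with first stage $z_0$, and a uniformly random stage $z$ in it. From now on, "arc" refers to the plan of stage $z$. An edge of $W_z$ that is inside no arc is *exposed*. The edges of $F$ and the outer sections of live arcs are exposed.

The *steered run* makes the following choices.

- **Guess:** Take $b=b_z$ and $\tau=\tau_z$. Let $h$ and $h'$ be the numbers of rings at stages $z$ and $z+1$. For $i\le h'$, use the width, color, period and offset of ring $i$.
- **Coins:** Mark all of $W_{z+1}$. For each $i\le h'$, turn on the necklace of ring $i$ and make its strikes. Turn off every other necklace for index $i$ whose free region contains an end of an edge of $W_z$. The remaining coins stay random.
- **Detour:** The run is *active* if $P$ or $Q$ meets $W_{z_0}$. An inactive run takes $J=P$. In an active run, let $D\subseteq W_z$ consist of the exposed edges not on $Q$, together with each inner section of a live arc that has an even number of edges of $Q$. Condition $L$ on connecting $s_j$ to $t_j$ in $L-D$. Then condition $J$ on avoiding $D$.

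Rewriting is unchanged. It never alters an exposed edge, because it acts only inside arcs and inside free regions that avoid $W_z$.

**Lemma 4.2:** The steered run is well defined and its output avoids $F$. Let $\nu_j$ be its output distribution and $\pi_j$ that of the sampler. Then $\nu_j\le\Lambda\pi_j$ pointwise, where $\Lambda=O_{f,\varepsilon}\big((1+\log n)^{b^*}\big)$.

*Proof:* We first find a join that avoids $D$. Keep the edges of $Q$ that are not inside live arcs. In each live arc, take one edge from each inner section on which $Q$ is odd, and none from the others. The core and the two end beads are connected, and their boundary parities agree with those of $Q$. So the join can be completed inside them.

Now consider an $s_j$–$t_j$ cut whose edges on $P$ all lie in $D$. It contains an $s_j$–$t_j$ bond $B$. This bond meets $P$, so it meets $W_z$. It also meets the join just found, so it has an edge $e\notin D$. If $|B|\le q_z$, then $c_e=\tau$ by Lemma 4.1. Otherwise $|B\setminus D|>q_z-b_z\ge\tau$.

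Lemmas 3.2 and 3.1 therefore apply, and the two conditioning events have probability at least $1/2$ and $2^{-b}$. An inactive $P$ avoids $F$, and in an active run $F\subseteq D$. So the output avoids $F$.

By Lemma 3.4, at most $2b^*$ necklaces are forced off for each index. Hence at most $5(b^*)^2$ coins are forced in total. There are $O_{f,\varepsilon}((1+\log n)^{b^*})$ possible guesses. Given the plans, $z$ and $Q$, steering multiplies the probability of any outcome by at most the number of guesses times $p^{-5(b^*)^2}2^{b^*+2}$. ∎

### C. The Load of the Steered Run

**Lemma 4.3:** The output of the steered run has load at most $1+20\varepsilon$ on every edge $e$.

*Proof:* The plans, the stage and the coins do not depend on $j$ or on the sampled $P$ and $Q$. We condition on them, bound the load, and then average.

*Stray coins.* Active runs have mass at most $2b_{z_0}$. So loads before rewriting are at most $1+2b_{z_0}$, and by Lemma 3.5 final loads are at most $\Gamma$.

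Call $e$ *disturbed* if an unforced coin does one of three things:

- it marks $e$;
- it turns on a necklace with $e$ inside its free region;
- for some index $i$, it strikes a block of ring $i$ with $e$ inside it.

By Lemma 3.4 there are at most $1+3b^*$ such coins. So disturbance adds at most $(1+3b^*)p\Gamma=\varepsilon$ to the average. Assume from now on that $e$ is not disturbed.

*Edges inside no arc.* Rewriting does not touch $e$, and its load is at most $1+2b_{z_0}$. There are three sharper bounds.

- If $e\in W_z$, an active run uses $e$ only when $Q$ does. The load is at most 2.
- If $e\in W_{z_0}$, inactive runs also avoid $e$. The load is at most 1.
- If $e\notin Y_{z+2}$, then $c_e=1$ by (3). Conditioning at most doubles the bound in Lemma 3.2, so the load is at most $1+2b_z\cdot288\,b_z2^{b_z}/\tau_z\le1+\varepsilon$.

*Edges inside a live arc.* Let the arc belong to ring $i$. Its blocks that contain $e$ are in $\mathcal Z_i$. Arcs of earlier rings are disjoint from this arc, so no later rewriting touches $e$. The outer sections of the arc are never altered. So whether $J$ is straight for this necklace is decided in the Detour step.

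Consider an active run that is not exceptional. If $Q$ is even on an inner section, the Detour step makes $J$ avoid that section, so $J$ and $Q$ have the same parity on all sections.

Suppose instead that $Q$ is odd on both inner sections. Then the core contains zero or two endpoints. Two is impossible, since $Q$ would not be straight. With zero, $J$ either has the parities of $Q$ or crosses no block of the arc.

Let $Z\in\mathcal Z_i$ be a block of the arc. We have shown that, outside the exceptional event:

- a demand with an endpoint in the interior of $Z$ has a straight join, and so uses its local flow;
- an active join crosses $Z$ only if $Q$ does, and an inactive join only if $P$ does.

By (2), the non-exceptional crossing mass is at most $2\theta_Z$. The load on $E_Z$ is thus at most $2(1+\varepsilon)+\varepsilon$.

If the arc is already present at stage $z_0$, its outer sections lie in $W_{z_0}$. In an inactive run $P$ and $Q$ both avoid them, so $P$ crosses $Z$ only if $Q$ does. The crossing mass is then at most $\theta_Z$, and the load on $E_Z$ is at most $1+2\varepsilon$.

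If $e$ is inside a junction, Lemma 3.5 bounds its load by $1+2w(3+3\varepsilon)\le13w$, where $w$ is the width of ring $i$. The random offset puts $e$ inside a junction of that ring with probability at most $\varepsilon/(2^iw)$. So junctions add at most $13\varepsilon$ to the average, summed over all rings.

*Averaging over the stage.* By (R1), an edge of $W_{z_0}$ is not inside any arc added after stage $z_0$. Apart from stray coins and junctions, we therefore have the following bounds.

| Position of $e$ | Load at most |
|---|---|
| in $Y_{z_0}$ | $1+2\varepsilon$ |
| in $Y_z\setminus Y_{z_0}$ | $2+3\varepsilon$ |
| in $Y_{z+2}\setminus Y_z$ | $1+2b_{z_0}$ |
| outside $Y_{z+2}$ | $1+\varepsilon$ |

Fix the plans. The edge $e$ enters the increasing sequence $Y_0,Y_1,\dots$ at most once. So the second row is possible in only one epoch, and has probability at most $\varepsilon$. The third row is possible at only two stages, so within any epoch it has probability at most $\varepsilon/b_{z_0}$. Each of these rows adds at most $2\varepsilon$ to the average.

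The total is at most $(1+2\varepsilon)+4\varepsilon+13\varepsilon+\varepsilon$. ∎

### D. Proof of Theorem 3.6

Let $K$ be a sufficiently large constant multiple of $\log(k+m)$, where the constant depends on $f$ and $\varepsilon$. At each level put $n_j=\lceil K(1+d_j)\rceil$, and install $\lceil2\Lambda n_j\rceil$ samples for demand $j$. Every unit of demand uses a link, so $\sum_jd_j\le m$ after scaling. Each level thus installs $O(\Lambda K(k+m))$ paths.

Fix $F$, and take the smallest level that is at least $C_F$. By (1) it exists and is at most $(1+\varepsilon)C_F$.

Accept each sampled path $R$ with probability $\nu_j(R)/(\Lambda\pi_j(R))$. Each sample is accepted with probability $1/\Lambda$, and accepted paths are independent draws from $\nu_j$. By the Chernoff bound, demand $j$ has fewer than $n_j$ accepted paths with probability at most $\exp(-K/4)$.

Split each demand equally among its first $n_j$ accepted paths, so that each carries at most $1/K$. By Lemma 4.3 and the Chernoff bound, a given edge has load above $(1+\varepsilon)(1+20\varepsilon)$ with probability at most $\exp(-\varepsilon^2K/3)$.

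There are at most $(m+1)^f$ failure sets. For large enough $K$, a union bound shows that with probability at least $1-1/(k+m)$ every $F$ is served within the factor $(1+\varepsilon)^2(1+20\varepsilon)$. Running the framework with $\varepsilon/100$ in place of $\varepsilon$ gives the stated ratio.

For the running time, all switches, sections and bonds in use are determined by edge sets of bounded size, so they can be enumerated. The parity of a necklace is that of one of its sections. Whether a vertex set meets every odd cycle is tested by linear algebra. The block routings, and the flows in the proof of Lemma 3.2, are multicommodity flow programs of polynomial size. After a failure, the best rates are found by a linear program over the surviving paths. ∎

## V. Extension to Unequal Capacities

**Theorem 5.1:** Theorem 3.6 holds for undirected networks in which the ratio of the largest to the smallest capacity is at most $U$. The constant $g$ and the degree of the running time then depend on $f$, $\varepsilon$ and $U$.

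*Proof:* Scale the smallest capacity to 1, and let $\eta=\min(\varepsilon,1)/3$. Replace a link of capacity $u$ by $\lceil u/\eta\rceil$ parallel links of capacity $\eta$. This raises each capacity by a factor between 1 and $1+\eta$. A failure set becomes a set of at most $f\lceil U/\eta\rceil$ links.

Apply Theorem 3.6 with this number of failures and accuracy $\eta$, and map the paths back. The ratio is at most $(1+\eta)^2\le1+\varepsilon$. Finally, add the *SimPol* paths of the original network. ∎

## VI. Discussion

**Size of the constants:** The constant $g$ comes from the nested recursion in Lemma 4.1 and is far too large for direct use. We have run no simulations. The result determines, up to polylogarithmic factors, how the number of paths must grow with the network.

**Open Theory Problems:** We do not know whether the dependence on $U$ can be removed. The obstacle is that a cut of small capacity may contain many thin links, so Lemma 4.1 no longer applies. It is also open whether the overhead can be reduced to $g\log(k+m)$, which would match Theorem 2.1(a). The case $\varepsilon=0$ and failures of high-degree routers are not covered here.

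## VII. Conclusion

In undirected networks with comparable capacities, the bound of $k+m$ paths survives any fixed number of link failures, at a polylogarithmic cost in paths and an arbitrarily small cost in congestion. Recovery then requires new rates but no new paths.

## Appendix

### Proof of Lemma 3.2

Let $L$ be a connected subgraph containing $s$ and $t$, with vertex set $K$. Let $\mathcal S$ be the family of sets $S\subseteq K$ with $s\in S$ and $t\notin S$ for which $\delta_L(S)$ is a bond of $L$ with at most $b$ edges. Both $S$ and $K\setminus S$ are connected in $L$.

*Step 1: few members of $\mathcal S$ split a small set.* Give the members weights $\mu_S\ge0$. Let $\Delta(u,v)$ be the total weight of those that separate $u$ from $v$. We claim that if $X\subseteq K$ has $\Delta$-diameter at most $r$, the members that split $X$ weigh at most $2^{b+1}r$.

Fix $v_0\in X$, and consider the splitting members that omit $v_0$. Let $X'\subseteq X$ be a minimal set meeting all of them. For each $v\in X'$, one of them, $S_v$, has $S_v\cap X'=\{v\}$.

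If $s\in X'$, then $|X'|=1$. Otherwise identify $X'$ to one vertex in $L$, draw a uniformly random join from $s$ to it, and select a path in the join by a fixed rule. By Lemma 3.1, the join avoids $\delta_L(S_v)$ with probability at least $2^{-b}$, and then the path ends at $v$. These events are disjoint, so $|X'|\le2^b$.

Each member under consideration separates $v_0$ from a vertex of $X'$. So together they weigh at most $2^br$. The members that contain $v_0$ are treated symmetrically, using $t$.

*Step 2: a flow of ears.* An *ear* is a path in $G-E(L)$ with distinct ends in $K$ and no other vertex in $K$. Let $\lambda(S)$ be the minimum $c$-weight of a cut of $G-E(L)$ separating $S$ from $K\setminus S$. Put $\alpha=36\cdot2^b$. We claim that the ears have weights $y_R\ge0$ with
$$\sum_{R\ni e}y_R\le\alpha c_e\quad\text{for all } e,\qquad \sum_{R:\ S\text{ separates the ends of }R}y_R\ge\lambda(S)\quad\text{for all } S\in\mathcal S.$$

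By Farkas' lemma, it suffices to prove $\sum_S\mu_S\lambda(S)\le\alpha\sum_ec_e\ell_e$ for all $\mu,\ell\ge0$ such that the $\ell$-length of each ear is at least the $\Delta$-distance between its ends.

Add to $G-E(L)$ a complete graph on $K$ with lengths $\Delta$, and let $\rho$ be the shortest path distance. It agrees with $\Delta$ on $K$. Put $\rho_v=\rho(v,K)$. For $\mu_S>0$ define
$$\varphi_S(v)=2-\frac{\min(\rho(v,S),\,2\rho_v)}{\rho_v}\in[0,1].$$
When $\rho_v=0$, let $\varphi_S(v)$ be 1 if $\rho(v,S)=0$, and 0 otherwise. Then $\varphi_S$ is 1 on $S$ and 0 on $K\setminus S$. Considering its level sets gives
$$\lambda(S)\le\sum_{uv\notin E(L)}c_{uv}\,|\varphi_S(u)-\varphi_S(v)|.$$

Take such an edge $uv$, of length $\ell$, with $\rho_u\ge\rho_v$. The numerator in the definition of $\varphi_S$ is 2-Lipschitz. The denominator is 1-Lipschitz and at least half the numerator. So $|\varphi_S(u)-\varphi_S(v)|\le\min(1,4\ell/\rho_u)$, read as 1 if $\rho_u=0$. This also holds when $\rho_v=0$, since then $\ell\ge\rho_u$.

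The difference is zero unless $S$ splits $X=\{v'\in K:\rho(u,v')\le2\rho_u+\ell\}$. By Step 1,
$$\sum_S\mu_S|\varphi_S(u)-\varphi_S(v)|\le2^{b+1}(4\rho_u+2\ell)\min(1,4\ell/\rho_u)\le\alpha\ell.$$
Multiplying by $c_{uv}$ and summing proves the claim.

*Step 3: the subgraph.* Start from $L=P$ and perform $4b$ rounds. In each round, compute the weights of Step 2, and add each ear independently with probability $\min(1,y_R/\tau)$. Property 1 follows, since $4b\alpha=144\,b\,2^b$.

For property 2, let $\Phi$ be the number of components of $L-D$ plus $|D\setminus E(L)|$. It starts at $|D|+1$ and is always at least 1. It does not increase when an edge incident with $L$ is added.

Suppose $L-D$ separates $s$ from $t$. Then some $S\in\mathcal S$ has $\delta_L(S)\subseteq D$, and the hypothesis on $D$ gives $\lambda(S)\ge\tau$. So with probability at least $1-\exp(-1)>1/2$, the round adds an ear whose ends are separated by $S$.

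Adding that ear first lowers $\Phi$. If it avoids $D$, it merges two components. Otherwise, add its edges from both ends so that an edge of $D$ comes last.

So $s$ and $t$ become connected after at most $2b$ rounds in expectation. Markov's inequality completes the proof. ∎

### Proof of Lemma 4.1

Call a bond *relevant* if it has at most $q$ edges and meets the original set $W$. Put $w=2q$. We will declare certain vertex sets to be *settled cells*. An edge is *settled* if it is in the current $W$ or has an end in a settled cell. We maintain two properties.

- **(S1)** An edge with exactly one end in the union of the settled cells is in $W$.
- **(S2)** Every settled edge of a relevant bond satisfies the conclusion of the lemma.

It suffices to settle all edges of relevant bonds. Below, *bounded* means bounded by a computable nondecreasing function of $q$, $1/\varepsilon$ and the current size of the plan. An operation has *bounded cost* if the size after it is bounded. A bounded number of such operations again has bounded cost.

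*Corridors.* A *corridor* of thickness $\lambda$, where $1\le\lambda\le q$, consists of disjoint vertex sets $V_1,\dots,V_l$, its *layers*, and disjoint sets $K_0,\dots,K_l$ of $\lambda$ edges each. We require that:

- $\delta(V_i)=K_{i-1}\cup K_i$;
- each component of $G[V_i]$ is incident with equally many edges of $K_{i-1}$ and $K_i$;
- no layer contains an end of an edge of the original $W$.

All the sets $K_i$ have the same parity $\gamma$. If a union of consecutive layers is disconnected, its components form at most $\lambda$ corridors of smaller thickness.

**Claim:** The edges of $K_0,\dots,K_l$ can be settled at bounded cost.

We use induction on $\lambda$. If $l=0$, add $K_0$ to $W$. Otherwise split the layers greedily, from the left, into shortest runs with connected union, called *cells*. A remainder with disconnected union may be left, and is handled by induction.

To *open* a cell, add its boundary edges to $W$ and apply induction to the components formed by its layers other than the last. This has bounded cost. For $\lambda=1$ every layer is connected, so no induction is needed. We will declare all but a bounded number of cells settled and open the others. The first $q$ and the last $q$ cells are always opened, so (S1) is kept. Call the other cells *middle* cells.

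Let $e$ be an edge of a relevant bond $B=\delta(X)$ with an end in a middle cell. At most $q-1$ edges of $B$ lie inside cells. So on each side of that middle cell there is a cell that $X$ does not split. Let $R$ be the union of the cells strictly between these two, and let $B'\ni e$ consist of the edges of $B$ with an end in $R$.

Replacing $X$ by its complement if necessary, assume that $X$ misses the left cell. Then $\delta(X\cap R)$ equals $B'$, or the symmetric difference of $B'$ with one set $K_i$. So $[B']\in\{0,\gamma\}$. But $B'$ is a nonempty proper subset of a bond, so it contains no nonempty cut. Hence
$$[B']=\gamma\ne0. \tag{4}$$

If $\gamma=0$, it follows that no relevant bond touches a middle cell. We declare all middle cells settled.

Suppose $\gamma\ne0$. An odd cycle meets every $K_i$, so every cell is a switch for $\gamma$ at width $w$. Call a union of $2w+1$ consecutive cells a *window*.

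Every window contains a member of $\mathcal M_\gamma$. Indeed, its central cell contains a minimal switch, which meets some $M\in\mathcal M_\gamma$. If $M$ left the window, it would meet $w+1$ cells. Since $|\delta(M)|\le w$, it would properly contain one of them, contrary to minimality.

If $|\mathcal M_\gamma|<4$, the number of cells is therefore bounded, and we open them all. Otherwise add a ring on the necklace of $\gamma$. Its number of arcs is bounded, and so is the number of beads outside its arcs.

Divide the cells into disjoint windows, leaving at most $2w$ over. A window that avoids all arcs of this ring contains a member of $\mathcal M_\gamma$ whose bead is outside the arcs. A window that meets an arc without being contained in it has a boundary edge of that arc inside it. So all but a bounded number of windows are contained in arcs. Declare settled the middle cells that are contained in arcs of this ring.

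It remains to check (S2) for an edge $e$ as above with an end in one of these cells. Either $e$ is in an outer section, and hence in $W$, or it is inside the arc. In the second case, (4) shows that the symmetric difference of $B'$ and $B^*$ is a cut. This cut contains $e$ and has at most $q+w\le2w$ edges. Take a bond in it that contains $e$. That bond is not contained in $B'$, so it meets $B^*$. Thus $e$ is in the spine, and the claim is proved.

*Passes.* We perform $q$ passes. Each has bounded cost, and settles a new edge of every relevant bond that still has an unsettled edge. This proves the lemma.

At the start of a pass, let $H$ be the graph of unsettled edges, and call the ends of the edges of $W$ *terminals*. Both stay fixed during the pass. Vertices of settled cells are isolated in $H$. By (S1), every other vertex incident with a settled edge is a terminal.

Process each pair $u,v$ of terminals in a common component $H_0$ of $H$. Give infinite capacity to the edges of $H_0$ settled so far during the pass, and capacity 1 to the rest. While the minimum $u$–$v$ cut has value $\lambda\le q$, perform the following round.

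The $u$-sides of minimum cuts are closed under intersection. Let $X_0$ be the smallest one. As long as possible, let $X_{i+1}$ be the smallest one containing $X_i$ and all ends of edges of $K_i=\delta_H(X_i)$. The sets $K_i$ are disjoint.

Every minimum cut meets one of them. To see this, let $X$ be its $u$-side, and take the last $i$ with $X_i\subseteq X$. If $\delta_H(X)$ missed $K_i$, then $X_{i+1}$ would exist and lie in $X$.

A maximum flow saturates each $K_i$ in the forward direction. So each component of the layer $X_i\setminus X_{i-1}$ is incident with equally many edges of $K_{i-1}$ and $K_i$. Removing the layers that contain terminals leaves a bounded number of corridors of $G$, which together include all the sets $K_i$. Settle them by the claim. This raises the minimum cut value, so there are at most $q$ rounds per pair.

Finally, let $B=\delta(X)$ be a relevant bond with an edge in $H_0$. If $X\cap V(H_0)$ had no terminal, its boundary in $G$ would be a nonempty cut properly contained in $B$, which is impossible. The same holds for $V(H_0)\setminus X$. So $B\cap E(H_0)$ is a cut of at most $q$ edges between two terminals, and the pass settles one of its edges. ∎
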